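# Exact Orthant-Wise Minimization Can Visit an Inverse-Polynomial Fraction of All Orthants

Claude

*Autonomous unpublished manuscript*

## Abstract

The OWL-QN algorithm for $L_1$-regularized models lets the pseudo-gradient choose an orthant and then approximately minimizes the objective there. We determine, up to a polynomial factor, the worst-case number of iterations when this minimization is exact. For every continuously differentiable convex loss in $n$ variables that is bounded below, the method terminates within $(2+o(1))2^n/n$ iterations. For all large $n$, we construct logistic regression problems on which it visits at least $2^n/n^{29}$ of the $2^n$ orthants. These problems have exponentially many distinct training examples. We also give $n\times n$ least-squares problems with $O(n^2)$-bit entries, for $n$ divisible by four, that take $2\cdot 3^{n/4}-2$ iterations. A different rule for choosing an adjacent orthant solves the latter problems to unit additive error in polynomially many iterations. The bounds concern exact minimization on each orthant, not the L-BFGS steps of OWL-QN itself.

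## 1. Introduction

Sparse log-linear models are commonly fitted by minimizing

$$f(x)=\ell(x)+C\|x\|_1, \tag{1}$$

where $\ell$ is a smooth convex loss on $\mathbb R^n$ and $C>0$. On each orthant the penalty is linear, so (1) could be solved by treating all $2^n$ orthants as separate smooth problems. The OWL-QN algorithm of Andrew and Gao (2007) avoids this enumeration. It selects the orthant into which the direction of steepest descent leads, and takes a quasi-Newton step inside it.

Gong and Ye (2015) discuss a gap in the original convergence proof and analyze a modified algorithm. Keskar et al. (2016) add a cycle that corrects the predicted orthant, having observed that poor steps and rapid changes of orthant can make OWL-QN slow. These two causes can be separated by granting the algorithm a perfect step: the minimizer of $f$ on the selected orthant. No Hessian approximation or line search can do better in one iteration. The question is then how many orthants the selection rule needs.

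Exponential examples are known for methods that change one variable at a time. Mairal and Yu (2012) give them for the lasso path, and De Loera et al. (2018) for Wolfe's minimum-norm-point method. Disser and Mosis (2026) cover Wolfe's original insertion rule and the Lawson–Hanson algorithm. The orthant rule differs in that it releases *every* variable with a nonzero pseudo-gradient at once.

In this respect it resembles policy iteration. Mansour and Singh (1999) bound that method by $O(2^n/n)$ steps on $n$ binary choices, and Hollanders et al. (2016) improve the constant to $2+o(1)$. Schurr and Szabó (2005) construct runs of length $\Omega(2^{n/2})$ on abstract cubes, and Gerencsér et al. (2017) reach $\Omega(1.4269^n)$ for a further combinatorial relaxation. Neither construction comes with a convex objective.

In this paper we show that the base 2 is attained, even by logistic regression. Let $T(n)$ be the largest number of iterations that exact orthant-wise minimization can take from the origin, over continuously differentiable convex losses that are bounded below. Theorems 1 and 2 give, for all large $n$,

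$$\frac{2^n}{n^{29}}\;\le\;T(n)\;\le\;(2+o(1))\frac{2^n}{n}. \tag{2}$$

Thus in the worst case the selection rule saves only a polynomial factor over exhaustive search.

The lower bound counts iterations until exact termination, and uses about as many distinct training examples as iterations. Theorem 3 gives a smaller exponential bound that holds for data of polynomial size and for coarse accuracy. Theorem 4 shows that another choice of adjacent orthant avoids this slow progress. We describe the constructions first and prove the theorems in the appendix.

### 1.1. Notation

Throughout, $\ell$ is convex, continuously differentiable and bounded below, and $f^*=\min f$. We write $[m]=\{1,\dots,m\}$ and $\mathbf 1$ for the all-ones vector. The sign function $\sigma$ takes values in $\{-1,0,1\}$ and acts on vectors coordinatewise. For $\xi\in\{-1,0,1\}^n$ let

$$\Omega_\xi=\{x:\sigma(x_i)\in\{0,\xi_i\}\text{ for all }i\}.$$

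This is an orthant if $\xi$ has no zero entry, and a face of one otherwise. The negative pseudo-gradient at $x$ is the vector $v$ with

$$v_i=\begin{cases}-\partial_i\ell(x)-C\sigma(x_i)&\text{if }x_i\ne0,\\ -\sigma(\partial_i\ell(x))\max\{|\partial_i\ell(x)|-C,\,0\}&\text{if }x_i=0.\end{cases}$$

The vector $-v$ is a subgradient of $f$ at $x$, and $x$ is optimal exactly when $v=0$.

Let $\psi(\theta)=\log(1+e^\theta)$. A *logistic loss* is a finite sum of terms $\psi(a^\top x)$, with repetitions allowed. It is the negative log-likelihood of a conditional log-linear model with two candidates per example, that is, of binary logistic regression.

## 2. Exact Orthant-Wise Minimization

The method we study keeps the orthant rule of Andrew and Gao (2007, Section 3.1) and replaces their step by an exact solve.

**Algorithm 1**

> Set $x^0=0$. For $k=0,1,2,\dots$:
>
> 1. Compute the negative pseudo-gradient $v^k$ at $x^k$. Stop if $v^k=0$.
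> 2. Set $\xi^k_i=\sigma(x^k_i)$ if $x^k_i\neq0$, and $\xi^k_i=\sigma(v^k_i)$ otherwise.
> 3. Let $x^{k+1}$ be a minimizer of $f$ on $\Omega_{\xi^k}$.

Each iteration strictly decreases $f$, so no $\xi^k$ is repeated. A point $x\in\Omega_\xi$ minimizes $f$ on $\Omega_\xi$ if and only if

$$\partial_i\ell(x)=-C\xi_i\ \text{ when }x_i\ne0,\qquad \xi_i\,\partial_i\ell(x)\ge-C\ \text{ when }x_i=0. \tag{3}$$

Call $x$ *settled* if $\partial_i\ell(x)=-C\sigma(x_i)$ on its support and $|\partial_i\ell(x)|>C$ off its support. A settled point has an *entry vector* and an *exit vector* in $\{\pm1\}^n$. Both equal $\sigma(x_i)$ on the support. Off the support, the entry sign is $\sigma(\partial_i\ell(x))$ and the exit sign is its opposite.

By (3), a settled point minimizes $f$ on its entry orthant, and Algorithm 1 next selects its exit orthant. All iterates in our examples are settled. Steepest descent then leads into the interior of a single orthant, so the examples do not depend on how zero entries of $\xi^k$ are treated.

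An *itinerary* of length $T$ is a sequence of pairs $(x^k,g^k)\in\mathbb R^n\times\mathbb R^n$, $0\le k\le T$, such that

- **(I1)** $x^0=0$, and $x^k$ and $g^k$ have disjoint supports for every $k$;
- **(I2)** $(x^k_i-g^k_i)(x^{k+1}_i+g^{k+1}_i)\ge0$ for all $i$ and all $k<T$;
- **(I3)** $(g^k)^\top x^l<0$ whenever $k<l$.

A run through settled points gives an itinerary with $g^k=-v^k$. Condition (I2) matches each exit to the next entry, and (I3) follows from $f(x^k)>f(x^l)\ge f(x^k)+(g^k)^\top x^l$. Conversely, Proposition 3 turns any itinerary into a logistic regression problem with a run at least as long. It therefore suffices to find a long itinerary.

## 3. A Long Itinerary

A binary counter easily satisfies (I1) and (I3). The obstacle is (I2): while a coordinate stays at zero, its gradient entry cannot keep the same sign in consecutive steps. We obtain the required reversals from an oscillating vector that is exactly orthogonal to the later points that matter. An additional $O(\log n)$ coordinates handle all other later points.

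### 3.1. Storing a set in the roots of a polynomial

Consider the binary tree whose nodes are the pairs $(j,F)$ with $0\le j\le m$ and $F\subseteq[j]$. For $j<m$, the first child of $(j,F)$ is $(j+1,F\cup\{j+1\})$ and the second is $(j+1,F)$.

Walk through the tree depth first, one edge at a time, from the root back to the root. Let $(j_k,F_k)$, for $1\le k\le T=2^{m+2}-3$, be the successive nodes. Each node is visited at most three times.

Put $P_F(t)=\prod_{a\in F}(a-t)$, and define $u^k\in\mathbb R^m$ by

$$u^k_i=\begin{cases}P_{F_k}(i)&\text{if }i\le j_k,\\0&\text{otherwise.}\end{cases}$$

For $k\ge2$, let $(r_k,G_k)$ be the shallower of the nodes visited at times $k-1$ and $k$. For a small $\eta\in(0,1)$, define

$$c^k_i=\begin{cases}\prod_{a\in G_k\setminus\{i\}}(a-i)^{-1}&\text{if }i\in G_k,\\0&\text{otherwise,}\end{cases}\qquad q^k_i=\big((-1)^k-\eta^i\big)c^k_i. \tag{4}$$

Set $u^0=q^0=q^1=0$.

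The term $(-1)^kc^k$ supplies the oscillation. Up to sign, $c^k$ is the divided-difference functional on $G_k$, so it annihilates polynomials of degree at most $|G_k|-2$. The terms $\eta^i$ record the order of the walk.

### 3.2. Labels

The *label* $\lambda_k$ of a time $k\ge1$ consists of the four numbers

$$j_k,\qquad |F_k|,\qquad \sum_{a\in F_k}a,\qquad\sum_{a\in F_k}a^2,$$

a bit telling whether $j_k\in F_k$, and the number of visits to $(j_k,F_k)$ up to and including time $k$. Grouping sets by power sums is a classical device in coding theory (Graham & Sloane, 1980). The number of labels is at most

$$(m+1)^2\cdot\frac{(m+1)^2}{2}\cdot\frac{(m+1)^3}{3}\cdot2\cdot3=(m+1)^7.$$

Choose $h$ with $\binom h{\lfloor h/2\rfloor}\ge(m+1)^7$. Assign to the labels distinct sets $B(\lambda)\subseteq[h]$ of size $\lfloor h/2\rfloor$. Introduce $4h$ coordinates $(\alpha,\beta,i)\in\{0,1\}^2\times[h]$, and define two vectors on them:

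- For $k\ge1$, $\bar u^k$ is the indicator of $\{k\bmod2\}\times\{0,1\}\times B(\lambda_k)$. Also $\bar u^0=\bar u^{-1}=0$.
- For $k\ge0$, $\bar q^k$ equals $-1$ on those coordinates with $\beta=k\bmod 2$ where both $\bar u^k$ and $\bar u^{k-1}$ vanish. It is zero elsewhere.

Finally, set

$$x^k=(u^k,\bar u^k),\qquad g^k=(q^k,\Lambda\bar q^k). \tag{5}$$

Proposition 5 shows that for small $\eta$ and large $\Lambda$ this is an itinerary. Its length is $2^{m+2}-3$, and it needs only $m+O(\log m)$ coordinates.

## 4. An Instance of Polynomial Size

The logistic problem built from (5) uses a new training example for each iteration. We now give an explicit least-squares problem with only $n$ rows.

Let $n=4p$, $m=2p$ and $\varepsilon=2^{-16m}$. Write $x=(s,t)$ with $s,t\in\mathbb R^m$, and call $(s_j,t_j)$ *pair* $j$. Let $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. Define unit triangular matrices $U$ and $V$ by

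$$(Uw)_j=w_j-2\sum_{l=\lceil j/2\rceil+1}^{p}(w_{2l}-w_{2l-1}),\qquad (V\nu)_j=\nu_j-4\sum_{l<j}\nu_l .$$

Take $C=1$ and

$$\ell(s,t)=\tfrac12\big\|D^{-1/2}\big(U(s+t)-\mathbf 1\big)\big\|^2+\tfrac12\big\|D^{-1/2}\big(V^{-\top}D^{-1}(s-t)+2D\mathbf 1\big)\big\|^2. \tag{6}$$

This has the form $\frac12\|Ax-b\|^2$ with $A$ square and nonsingular. All entries are dyadic rationals of $O(n^2)$ bits.

The sums $s_j+t_j$ implement a ternary counter. Advancing a digit reverses the signs that the lower digits must acquire, much as in Mairal and Yu (2012). The differences $s_j-t_j$ make each pair wait its turn. Until then its two variables are released with opposite signs, whereas progress requires equal signs. Keeping high digits occupied with useless switches is an idea from the lower bounds of Friedmann (2009) and Fearnley (2010).

Theorem 3 shows that Algorithm 1 takes exactly $2\cdot3^p-2$ iterations on (6). For the first two thirds of them the objective stays above 99% of its initial value, although the optimum is below 1%.

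### 4.1. Choosing a different orthant

Neither exact minimization nor the use of adjacent orthants forces this behavior. At a zero coordinate, one may take the sign from a target point instead of from the pseudo-gradient. Theorem 4 uses the centers of the ellipsoid method as targets. On (6), that rule reaches $f\le f^*+1$ in $O(n^5)$ iterations.

## 5. Conclusions

With exact minimization on each orthant, the pseudo-gradient rule needs $2^n/n^{\Theta(1)}$ iterations in the worst case, and logistic regression already attains this order. Making the step within an orthant more accurate therefore cannot by itself guarantee that few orthants are visited. An inexact method follows a different trajectory, so these results do not bound the iteration count of OWL-QN with L-BFGS steps.

We have not tried to minimize the exponent 29 in (2). It would be interesting to know the correct power of $n$, and whether least squares alone can force $2^{n-o(n)}$ iterations.

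## 6. Appendix: Proofs

We begin with three propositions that reduce lower bounds to the construction of settled points or itineraries.

**Proposition 1.** *Let $\ell$ be strictly convex, and let $x^0=0,x^1,\dots,x^T$ be settled. Suppose that for each $k<T$, the point $x^k$ has a zero coordinate and its exit vector is the entry vector of $x^{k+1}$. Then these points are the first iterates of Algorithm 1.*

*Proof.* At a settled point with a zero coordinate, $v\ne0$ and $\xi$ is the exit vector. By (3), $x^{k+1}$ minimizes $f$ on its entry orthant, and by strict convexity it is the only minimizer. □

**Proposition 2.** *Let $x$ be settled for a strictly convex loss $\ell$. Suppose $\ell_r\to\ell$ and $\nabla\ell_r\to\nabla\ell$ uniformly near $x$. Then for large $r$, the loss $\ell_r$ has a settled point $x_r$ with the same support, entry vector and exit vector as $x$, and $x_r\to x$.*

*Proof.* Let $S$ be the subspace of vectors that vanish off the support of $x$. The point $x$ is the unique minimizer of $f$ on $S$. By uniform convergence, $\ell_r+C\|\cdot\|_1$ has local minimizers $x_r$ on $S$ that tend to $x$.

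For large $r$ we have $\sigma(x_r)=\sigma(x)$, and local optimality gives the required equations on the support. The strict inequalities off the support, and their signs, persist because $\nabla\ell_r(x_r)\to\nabla\ell(x)$. □

**Proposition 3.** *Suppose there is an itinerary of length $T$ in $\mathbb R^n$. Then for every $C>0$ there is a strictly convex logistic loss on $\mathbb R^n$ on which Algorithm 1 makes at least $T$ iterations, with its iterates settled up to time $T$.*

*Proof.* We first remove the coordinates at which $x^k$ and $g^k$ both vanish. By (I2), for $1\le k\le T+1$ we can choose $\omega^k\in\{\pm1\}^n$ that agrees in sign with all nonzero entries of $x^{k-1}-g^{k-1}$ and, if $k\le T$, of $x^k+g^k$. Put $\omega^0=-\omega^1$.

By (I1), if $x^k_i\ne0$ then $\omega^k_i=\omega^{k+1}_i=\sigma(x^k_i)$. If $g^k_i\ne0$ then $\omega^k_i=-\omega^{k+1}_i=\sigma(g^k_i)$. Add $\delta(\omega^k+\omega^{k+1})$ to $x^k$ and $\delta(\omega^k-\omega^{k+1})$ to $g^k$. For small $\delta>0$, conditions (I1) and (I3) still hold, and now

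$$\sigma(x^k)=\tfrac12(\omega^k+\omega^{k+1}),\qquad\sigma(g^k)=\tfrac12(\omega^k-\omega^{k+1}). \tag{7}$$

We next construct, by downward induction on $k$, a strictly convex logistic loss $\ell_k$ with the following property:

> For each $l$ with $k\le l\le T$, the loss $\ell_k$ has a settled point $\hat x^l$ with entry vector $\omega^l$ and exit vector $\omega^{l+1}$, such that $(g^j)^\top\hat x^l<0$ for all $j<l$.

Start with $\ell_{T+1}(x)=\sum_i\psi(x_i)$. Given $\ell_{k+1}$, let $e=\nabla\ell_{k+1}(x^k)+C\sigma(x^k)$. The range of $\theta\mapsto\theta\psi'(\theta)$ contains a neighborhood of zero. So we can fix a positive integer $N$ and a real $\theta$ with $N\theta\psi'(\theta)=-e^\top x^k$. For $W>0$ put

$$a=\frac{Wg^k-e}{N\psi'(\theta)},\qquad \ell_k(x)=\ell_{k+1}(x)+N\psi(a^\top x).$$

Since $(g^k)^\top x^k=0$, we have $a^\top x^k=\theta$. Consequently

$$\nabla\ell_k(x^k)=Wg^k-C\sigma(x^k).$$

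By (7) and (I3), the point $\hat x^k=x^k$ has the required properties once $W$ is large.

For $l>k$ we have $(g^k)^\top\hat x^l<0$. Hence there is $\gamma>0$ such that $a^\top x\le-\gamma W$ on a fixed neighborhood of $\hat x^l$ for all large $W$. On that neighborhood the added term and its gradient are $O(W\exp(-\gamma W))$. By Proposition 2, for large $W$ each $\hat x^l$ can be replaced by a settled point of $\ell_k$ with the same entry and exit vectors, close enough to preserve the strict inequalities. This completes the induction.

At the last step $\hat x^0=x^0=0$. For $k<T$, (I3) gives $g^k\neq0$, so $\omega^k\ne\omega^{k+1}$ and $\hat x^k$ has a zero coordinate. Proposition 1 now applies to $\ell_0$. □

The next two propositions concern the construction of Section 3.

**Proposition 4.** *For all sufficiently small $\eta>0$, if $l>k\ge2$ and $\lambda_l\in\{\lambda_{k-1},\lambda_k\}$, then $(q^k)^\top u^l<0$.*

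*Proof.* Write $(r,G)=(r_k,G_k)$, and take $k'\in\{k-1,k\}$ with $\lambda_l=\lambda_{k'}$. The node at time $k'$ is $(r,G)$ or one of its children. The node at time $l$ has the same depth. If that depth is $r+1$, the two nodes also agree on whether they contain $r+1$.

It follows that $G'=F_l\cap[r]$ has the same size $d$, the same sum and the same sum of squares as $G$. Moreover $P_{F_l}=P_{G'}E$, where $E(t)$ is either $1$ or $r+1-t$.

We have $G'\ne G$, since otherwise $l$ and $k'$ would be the same visit to the same node. The walk is in the subtree of $(r,G)$ at time $k$, and in that of $(r,G')$ at the later time $l$. By the ordering of children, the least element $i^*$ of the symmetric difference of $G$ and $G'$ therefore lies in $G$.

By Newton's identities, the nonzero polynomial $P_{G'}-P_G$ has degree at most $d-3$. Hence $Q=(P_{G'}-P_G)E$ has degree at most $d-2$. Since $P_G$ vanishes on $G$, we have $Q(i)=u^l_i$ for $i\in G$. Comparing coefficients of $t^{d-1}$ in Lagrange's interpolation formula on $G$ gives

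$$0=\sum_{i\in G}\frac{Q(i)}{\prod_{a\in G\setminus\{i\}}(i-a)}=(-1)^{d-1}(c^k)^\top u^l.$$

So the oscillating part of (4) contributes nothing, and

$$(q^k)^\top u^l=-\sum_{i\in G}\eta^i c^k_iu^l_i .$$

The terms with $i<i^*$ vanish, because such $i$ also lie in $G'$. The numbers $c^k_{i^*}$ and $u^l_{i^*}$ are nonzero, and both have the sign $(-1)^{|G\cap[i^*-1]|}$. Thus the lowest-order term in $\eta$ is negative. There are finitely many pairs $(k,l)$, so every sufficiently small $\eta$ works for all of them. □

**Proposition 5.** *For $\eta$ as in Proposition 4 and $\Lambda$ sufficiently large, (5) is an itinerary.*

*Proof.* *(I1).* The support of $u^k$ is $[j_k]\setminus F_k$, and that of $q^k$ lies in $F_k$. The supports of $\bar u^k$ and $\bar q^k$ are disjoint by definition, and $x^0=0$.

*(I2).* Consider $i\in[m]$ for which both factors in (I2) are nonzero. Then $k\ge1$ and $i\le\min\{j_k,j_{k+1}\}$, so $F_k$ and $F_{k+1}$ agree on $[i]$. Let $\chi=(-1)^{|F_k\cap[i-1]|}$.

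- If $i\notin F_k$, the factors are $u^k_i$ and $u^{k+1}_i$, both of sign $\chi$.
- If $i\in F_k$, they are $-q^k_i$ and $q^{k+1}_i$, both of sign $(-1)^{k+1}\chi$.

On the remaining coordinates, $\bar u^k-\bar q^k\ge0$. The vector $\bar u^{k+1}+\bar q^{k+1}$ is negative only on the support of $\bar q^{k+1}$. There $\bar u^k$ vanishes by definition, and $\bar q^k$ vanishes because it uses the other value of $\beta$.

*(I3).* Let $k<l$. The product $(\bar q^k)^\top\bar u^l$ is a nonpositive integer. The sets $B(\lambda)$ are nonempty and none contains another. So the product is zero only if $\lambda_l=\lambda_{k'}$ for some $k'\in\{k-1,k\}$ with $k'\ge1$.

Since $\lambda_1$ occurs only once, this forces $k\ge2$, and Proposition 4 gives $(g^k)^\top x^l<0$. In all other cases $(g^k)^\top x^l\le(q^k)^\top u^l-\Lambda$, which is negative for large $\Lambda$. □

The upper bound adapts the counting argument of Mansour and Singh (1999).

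**Theorem 1.** *For every $C>0$ and every continuously differentiable convex loss that is bounded below, Algorithm 1 stops within $(2+o(1))2^n/n$ iterations, where $o(1)$ depends only on $n$.*

*Proof.* Let $J_k$ be the support of $v^k$. By (3) it is disjoint from the support of $x^k$. For $l>k$,

$$f(x^k)>f(x^l)\ge f(x^k)-(v^k)^\top x^l .$$

So $J_k$ meets the support of $x^l$, and $J_k\ne J_l$.

Fix an iteration $k$. Extend $\xi^k$ to $\omega\in\{\pm1\}^n$ so that $\omega_i\,\partial_i\ell(x^{k+1})\ge0$ wherever $\xi^k_i=0$. For $I\subseteq J_k$, let $O_I$ be the orthant obtained from $\Omega_\omega$ by reversing the signs in $J_k\setminus I$, and let $\phi(I)=\min_{O_I}f$. Each $O_I$ contains $x^k$, and (3) gives

$$\phi(J_k)=f(x^{k+1}),\qquad\phi(\emptyset)=f(x^k).$$

Suppose $I\ne\emptyset$. Moving any coordinate $i\in I$ slightly from $x^k$ in the direction $v_i^k$ shows that $\phi(I)<f(x^k)$. A minimizer $y$ on $O_I$ therefore lies outside $O_\emptyset$, so $y_i\ne0$ for some $i\in I$. By convexity, $y$ remains optimal when the inactive sign constraint on $i$ is removed. Hence $\phi(I\setminus\{i\})\ge\phi(I)$.

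Starting from $J_k$ and deleting elements in this way, we find $|J_k|$ orthants whose minimum values lie in $[f(x^{k+1}),f(x^k))$. These intervals are disjoint for different $k$, so $\sum_k|J_k|\le2^n$.

By Hoeffding's inequality, at most $2^n/n^2$ subsets of $[n]$ have fewer than $n/2-\sqrt{n\ln n}$ elements. Since the $J_k$ are distinct, for large $n$ the number of iterations is at most

$$\frac{2^n}{n^2}+\frac{2^n}{n/2-\sqrt{n\ln n}}.\qquad\square$$

**Theorem 2.** *For all sufficiently large $n$ and every $C>0$, there is a strictly convex logistic loss on $\mathbb R^n$ on which Algorithm 1 visits at least $2^n/n^{29}$ distinct orthants.*

*Proof.* Take $h=\lceil7.2\log_2n\rceil$ and $m=n-4h$. For large $n$,

$$\binom h{\lfloor h/2\rfloor}\ge \frac{2^h}{h+1}\ge n^7\ge(m+1)^7 .$$

Proposition 5 gives an itinerary in $\mathbb R^n$ of length

$$2^{m+2}-3\;\ge\;2^{m+1}\;\ge\;\frac{2^n}{8n^{28.8}}\;\ge\;\frac{2^n}{n^{29}}.$$

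Apply Proposition 3. □

**Theorem 3.** *Let $n=4p$ with $p\ge1$. On the loss (6) with $C=1$, Algorithm 1 makes exactly $2\cdot3^p-2$ iterations. Moreover $f^*\le f(0)/100$, while $f(x^k)\ge0.99f(0)$ for all $k<4\cdot3^{p-1}$. The same iteration count is attained, for a suitable $C>0$, by a logistic loss with $2n+1$ terms.*

*Proof.* We prescribe the support of each iterate and solve the resulting equations at $\varepsilon=0$. We then show that the signs survive at the actual value of $\varepsilon$.

*Equations.* Put $w=s+t$ and $z=D^{-2}(s-t)$. Differentiating (6) gives

$$\partial\ell/\partial s_j=\varepsilon^{-j}(\rho_j+\nu_j),\qquad\partial\ell/\partial t_j=\varepsilon^{-j}(\rho_j-\nu_j), \tag{8}$$

where $\rho$ and $\nu$ are determined by

$$\rho=(I+E_1)(Uw-\mathbf 1),\qquad z=(I+E_2)(V\nu-2\cdot\mathbf 1). \tag{9}$$

Here $I+E_1=DU^\top D^{-1}$ and $I+E_2=D^{-1}V^\top D$. Summing geometric series gives $\|E_1\|_\infty\le4\varepsilon$ and $\|E_2\|_\infty\le8\varepsilon$.

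*Schedule.* For $0\le k\le T=2\cdot3^p-2$, write $c=\lfloor k/2\rfloor=\sum_{i=1}^pc_i3^{i-1}$ in base three. Pair $2i-1$ is *on* if $c_i\ge1$, and pair $2i$ is on if $c_i=2$. Other pairs are *off*. Put

$$\tau_j=(-1)^{\lfloor c/3^{\lceil j/2\rceil}\rfloor}.$$

When $c$ increases by one, the lowest off pair turns on and keeps its $\tau_j$. The pairs belonging to lower digits turn off and reverse their $\tau_j$. Nothing else changes.

At odd $k$, call the lowest off pair *entering*. At even $k>0$, call the pairs that have just turned off *leaving*. All other off pairs are *waiting*. The second column of the table prescribes the nonzero coordinates at time $k$. We verify the other columns below.

| Pair $j$ | Nonzero coordinates | $\nu_j$ at $\varepsilon=0$ | Entry | Exit |
|---|---|---|---|---|
| on | both, with sign $\tau_j$ | $0$ | $(\tau_j,\tau_j)$ | $(\tau_j,\tau_j)$ |
| waiting, $k$ even | none | $\ge2$ | $(+,-)$ | $(-,+)$ |
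| waiting, $k$ odd | none | $\le-2$ | $(-,+)$ | $(+,-)$ |
| leaving | $s_j<0$ if $\tau_j=1$; $t_j>0$ otherwise | $1$ | $(-\tau_j,-\tau_j)$ | $(-,+)$ |
| entering | $t_j>0$ if $\tau_j=1$; $s_j<0$ otherwise | $-1$ | $(-,+)$ | $(\tau_j,\tau_j)$ |

The prescribed zeros, together with stationarity on the prescribed support, give two equations for each pair:

- both coordinates nonzero: $\rho_j=-\varepsilon^j\tau_j$ and $\nu_j=0$;
- both zero: $w_j=z_j=0$;
- only $s_j$ nonzero: $w_j=\varepsilon^{2j}z_j$ and $\rho_j+\nu_j=\varepsilon^j$;
- only $t_j$ nonzero: $w_j=-\varepsilon^{2j}z_j$ and $\rho_j-\nu_j=-\varepsilon^j$.

In the last two cases the nonzero coordinate equals $w_j$, so it has the prescribed sign exactly when $z_j<0$.

With (9), these equations form a square linear system $(M+\Delta)y=d+d'$ in $y=(w,\rho,\nu,z)$. Here $My=d$ is the system at $\varepsilon=0$, and

$$\|d\|_\infty\le2,\qquad\|\Delta\|_\infty\le32m\varepsilon,\qquad\|d'\|_\infty\le16\varepsilon.$$

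*The system at $\varepsilon=0$.* Set $w_j=\tau_j$ for on pairs and $w_j=0$ for off pairs. Downward induction on $i$ gives

$$1+2\sum_{l>i}(w_{2l}-w_{2l-1})=\tau_{2i},$$

because a digit 1 reverses this quantity and the digits 0 and 2 preserve it. Thus $\rho_j=w_j-\tau_j$, which is $0$ for on pairs and $-\tau_j$ for off pairs. The pair equations then give $\nu_j=0$, $1$ and $-1$ for on, leaving and entering pairs respectively.

Let $\varphi_j=2+4\sum_{l<j}\nu_l$. Then $z_j=\nu_j-\varphi_j$, and waiting pairs have $\nu_j=\varphi_j$.

- For even $k$, induction on $j$ gives $\nu_j\ge0$ and $\varphi_j\ge2$. So waiting pairs have $\nu_j\ge2$, and leaving pairs have $z_j\le-1$.
- For odd $k$, all pairs below the entering pair are on, so that pair has $\varphi_j=2$ and $z_j=-3$. Above it, induction gives $\varphi_j\le-2$ and $\nu_j\le0$. So waiting pairs have $\nu_j\le-2$.

This verifies the third column. At every zero coordinate, the relevant quantity $\rho_j\pm\nu_j$ has absolute value at least one, and its sign gives the last two columns.

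*Perturbation.* Suppose $\|My\|_\infty\le1$. Then $|w_j|\le2+2\sum_{l>j}|w_l|$. Hence $1+\|w\|_1\le3^m$ and $\|\rho\|_\infty\le2\cdot3^m-1$. Next, $|\nu_j|\le2\cdot3^m+4\sum_{l<j}|\nu_l|$, which gives $2\cdot3^m+4\|\nu\|_1\le2\cdot15^m$. Finally, $\|z\|_\infty\le1+4\|\nu\|_1$.

Therefore $M$ is invertible and $\|M^{-1}\|_\infty\le K:=2\cdot15^m$. Since $K\|\Delta\|_\infty\le1/2$, the perturbed system has a unique solution. Its distance in the maximum norm from the solution at $\varepsilon=0$ is at most

$$2K(16\varepsilon+64mK\varepsilon)\le160mK^2\varepsilon=640m\left(\frac{225}{65536}\right)^m<\frac1{10},$$

using $m\ge2$. In particular $\varepsilon^{2j}|z_j|\le\varepsilon^2(2K+1)\le\varepsilon$.

So in an on pair, both coordinates $(w_j\pm\varepsilon^{2j}z_j)/2$ have sign $\tau_j$. Leaving and entering pairs still have $z_j<0$. By (8), each zero coordinate has a partial derivative of the stated sign and of absolute value at least $0.9/\varepsilon>1$. We have thus obtained settled points $x^0,\dots,x^T$ with the tabulated entry and exit signs.

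*The run.* From an even time to the next, each off pair exits with $(-,+)$ and enters with $(-,+)$. From an odd time to the next, there are three cases besides pairs that remain on:

- A waiting pair exits and enters with $(+,-)$.
- The entering pair turns on with the same $\tau_j$.
- An on pair becomes leaving with $\tau_j$ reversed.

In every case the exit signs match the next entry signs. Also $x^0=0$, and only $x^T$ has full support, so $x^T$ is optimal. Proposition 1 gives the iteration count.

For $k<4\cdot3^{p-1}$, pair $m$ is off, so $|w_m|\le\varepsilon$ and $f(x^k)\ge\frac12\varepsilon^{-m}(1-\varepsilon)^2$. On the other hand,

$$\tfrac12\varepsilon^{-m}\le f(0)\le\tfrac12\varepsilon^{-m}(1+3\varepsilon).$$

The point where $\ell$ vanishes has $s+t=\mathbf 1$ and $s-t=-2DV^\top D\mathbf 1$. Its coordinates are positive, so its $L_1$-norm is $m$ and $f^*\le m$. The claims on objective values follow.

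*The logistic version.* Let $a_i^\top$ be the rows of $A$, and put

$$\ell_\delta(x)=\sum_{i=1}^n\big[\psi(\delta a_i^\top x)+\psi(-\delta a_i^\top x)\big]+\psi(-\delta^2b^\top Ax).$$

We have $\psi(\theta)=\log2+\theta/2+\theta^2/8+O(\theta^4)$. So, after subtracting constants, $2\delta^{-2}\ell_\delta$ converges to $\ell$ together with its gradient, uniformly on compact sets, as $\delta\to0$. It is strictly convex because $A$ is nonsingular.

Multiplying $f$ by a positive constant does not change the iterates. Propositions 1 and 2 therefore give the same count for $\ell_\delta$ with $C=\delta^2/2$, when $\delta$ is small. □

The last theorem uses a standard fact (Grötschel et al., 1988). If an ellipsoid in $\mathbb R^n$ is cut by a hyperplane through its center, either half lies in an explicitly computable ellipsoid whose volume is at most $\exp(-1/(2n+2))$ times the original.

**Theorem 4.** *Suppose a radius $R>0$ is known such that $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. Let $\Gamma=\max_{\|x\|\le R}f(x)-f^*$. Step 2 of Algorithm 1 can be replaced by a rule that chooses an orthant containing $x^k$, using only $R$ and the iterates and gradients seen so far, such that $f(x^k)-f^*\le\delta\Gamma$ after $O(n^3\log(1/\delta))$ iterations, for every $\delta\in(0,1/2]$.*

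*Proof.* Maintain an ellipsoid, initially the ball $\mathcal B$ of radius $R$. In each phase, let $z$ be its center and fix $\omega\in\{\pm1\}^n$ with $z\in\Omega_\omega$. At the current point $x$, choose $\zeta_i=\sigma(x_i)$ if $x_i\ne0$ and $\zeta_i=\omega_i$ otherwise. Let $x'$ minimize $f$ on $\Omega_\zeta$.

End the phase if $\zeta_i=\omega_i$ at every zero coordinate of $x'$. Otherwise the next $\zeta$ disagrees with $\omega$ in strictly fewer coordinates. A phase therefore lasts at most $n+1$ iterations.

At its end, $g=\nabla\ell(x')+C\zeta$ is a subgradient of $f$ at $x'$. By (3), $g$ vanishes on the support of $x'$ and satisfies $\omega_ig_i\ge0$ elsewhere. Hence $g^\top(z-x')\ge0$.

If $g=0$, then $x'$ is optimal. Otherwise every $y$ with $g^\top(y-z)>0$ has $f(y)>f(x')$. Discard these points and update the ellipsoid.

After more than $2n(n+1)\ln(1/\delta)$ phases, the ellipsoid has smaller volume than the set $(1-\delta)x^*+\delta\mathcal B\subseteq\mathcal B$. Some point $y$ of this set has therefore been discarded, and convexity gives $f(y)\le f^*+\delta\Gamma$. The objective values of the iterates never increase, so the claim follows. □

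For (6) we may take $R=m$, since $\|x^*\|_1\le f^*\le m$. Then $\Gamma\le2^{O(n^2)}$, which gives the $O(n^5)$ bound of Section 4.1.
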